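# Matching Upper and Lower Bounds for Learning Compressed Predictive States

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed predictive state representations (CPSRs) are learned from random projections of the history-test probabilities of a dynamical system. The guarantee of Hamilton, Milani Fard and Pineau concerns one update of a modified algorithm with uncompressed histories, and it extends to longer predictions through powers of an operator norm. We determine the worst-case cost of compression up to constant factors. Let $\nu_k$ be the sum of the squared singular values of the system's Hankel matrix beyond the $k$th. Suppose tests and histories are projected to $d$ and $m$ dimensions, both at least a constant times $k$. With probability $0.9$, a semidefinite program then returns a $k$-state model whose total squared error over all sequences of length at most $n$ is
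$$O\Big(\Big(1+\frac{nk^2}{dm}\Big)\Big(\nu_k+\frac{\Lambda}{N}\Big)\Big).$$
Here $N$ is the number of trajectories and $\Lambda$ is a second moment of their length. Nothing is assumed about rank, sparsity or conditioning. The factor multiplying $\nu_k$ is optimal among learners that see only the compressed matrices. For the original least-squares algorithm we prove explicit one-step and multi-step bounds, and we show that its predictions can diverge exponentially.

## 1. Introduction

An agent that cannot observe the state of its environment needs a model that turns past experience into predictions. A predictive state representation (PSR) provides one by tracking the probabilities of future action-observation sequences, called tests (Littman et al., 2002). Its parameters can be computed from a matrix of history-test probabilities (Boots et al., 2009).

### 1.1 Exact to Compressed Models

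This matrix is often too large to store or factor. Hamilton et al. (2014) proposed to multiply it on both sides by random matrices and to learn from the small product. Their main theorem bounds the error of one compressed update in terms of an assumed risk bound for compressed regression.

That theorem treats sparse inputs with independent noise. It leaves out two steps of the algorithm, history compression and rank truncation, and it sets the diagonals of the learned operators to zero.

### 1.2 One Step to Many Steps

A prediction of length $n$ multiplies $n$ learned operators. Hamilton et al. (2014) bound the resulting error under a scaling assumption on the distribution of histories. Their bound contains powers of $\max_{a,o}\|C_{ao}\|$, a quantity that the analysis does not control.

Later work on compressed regression gives explicit bounds for a single regression (Kabán, 2014; Slawski, 2017), most recently with projections on both sides (Lan and Yuan, 2026). It does not address products of operators. Without compression or sampling error, Balle et al. (2019) showed that truncating a finite-rank system to $k$ states costs at most $\nu_k$ in total squared error. We ask how much compression must add to this benchmark.

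### 1.3 Learning an Accurate Compressed Model

We extend the analysis of Hamilton et al. (2014) in four ways:

1. We bound the one-step error of the least-squares algorithm with both projections, rank truncation and arbitrarily dependent noise (Theorem 1).
2. We bound its error at every horizon, and show that it can diverge (Theorem 2 and Proposition 3).
3. We give a learner that uses the same compressed matrices and loses only a factor $O(1+nk^2/(dm))$ (Theorem 4).
4. We prove that no learner using those matrices can improve this factor (Theorem 5).

Sections 2 and 3 describe the models and algorithms. Section 4 states the results, and Section 5 discusses their scope and related work. All proofs are in the appendix.

## 2. Predictive State Representations

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $X^\dagger$ for the pseudoinverse. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, and $\nu_k(X)=\sum_{i>k}s_i(X)^2$. Row $h$ of $X$ is $X(h)$, and $[X_\sigma]$ places a family of matrices side by side.

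The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. For positive semidefinite matrices, $G\asymp G'$ and $G=(1+O(\alpha))G'$ denote two-sided bounds in the semidefinite order.

### 2.2 Technical Foundations

Let $\Sigma$ be the finite set of action-observation pairs and $\emptyset$ the empty word. Under a fixed sampling policy, a trajectory is a random word $z\in\Sigma^*$. We assume that $\Lambda=\mathbb E[(|z|+1)(|z|+2)/2]$ is finite.

Let $p(w)$ be the probability that $z$ begins with $w$. For histories $h$ and tests $\tau$ in $\Sigma^*$, define
$$H(h,\tau)=p(h\tau),\qquad H_\sigma(h,\tau)=p(h\sigma\tau).$$
Then $\|H\|_F^2\le\sum_w(|w|+1)p(w)=\Lambda$. The rank of $H$ may be infinite. We write $\nu_k=\nu_k(H)$.

On $\ell^2(\Sigma^*)$, with standard basis $(e_w)$, define shifts by $(S_\sigma g)(h)=g(h\sigma)$ and $R_\sigma e_\tau=e_{\sigma\tau}$. Every nonempty word has one last letter and one first letter, so
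$$H_\sigma=S_\sigma H=HR_\sigma,\qquad \|g\|^2-g(\emptyset)^2=\sum_\sigma\|S_\sigma g\|^2=\sum_\sigma\|R_\sigma^\top g\|^2.\tag{1}$$

### 2.3 The PSR Model

A $k$-state model consists of vectors $c_1,c_\infty$ and square matrices $C_\sigma$ of dimension at most $k$. It predicts
$$q(w)=c_1^\top C_wc_\infty,\qquad C_{\sigma_1\cdots\sigma_t}=C_{\sigma_1}\cdots C_{\sigma_t}.$$
Its error at horizon $n$ is $\|q-p\|_{\le n}$, where $\|g\|_{\le n}^2=\sum_{|w|\le n}g(w)^2$.

## 3. Compressed Predictive State Representations

### 3.1 Foundations: Compressed Estimation

Let $\hat p$ be an estimate of $p$, with matrices $\hat H$ and $\hat H_\sigma$. Put $\xi=\|\hat H-H\|_F$ and $\hat\nu=\nu_k(\hat H)$, so that $\sqrt{\hat\nu}\le\sqrt{\nu_k}+\xi$ and $\|\hat p-p\|\le\xi$. For empirical frequencies from $N$ independent trajectories,
$$\mathbb E\,\xi^2=\frac1N\sum_w(|w|+1)\,p(w)(1-p(w))\le\frac\Lambda N.\tag{2}$$

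A *random projection* with $s$ rows has independent entries that are either $\mathcal N(0,1/s)$ or uniform on $\pm1/\sqrt s$. Let $\Phi$ and $\Psi$ be random projections with $d$ and $m$ rows and columns indexed by $\Sigma^*$, independent of each other and of the data. The *compressed matrices* are
$$Y=\Psi\hat H\Phi^\top,\qquad Y_\sigma=\Psi\hat H_\sigma\Phi^\top,\qquad \Psi\hat p,\qquad\Phi\hat p.\tag{3}$$
They can be accumulated in one pass. Products of a projection with an infinite matrix of finite Frobenius norm converge almost surely.

### 3.2 Learning by Least Squares

> **Algorithm 1.** Let $\bar Y$ be the rank-$k$ truncated SVD of $Y$. Let $V$ hold its right singular vectors with nonzero singular values. Put $\bar C_\sigma=\bar Y^\dagger Y_\sigma$ and output
> $$c_1=V^\top\Phi\hat p,\qquad C_\sigma=V^\top\bar C_\sigma V,\qquad c_\infty=V^\top\bar Y^\dagger\Psi\hat p.$$

This is the batch algorithm of Hamilton et al. (2014), transposed and applied to all histories and tests. They obtain $\Phi\hat p$ by reserving a coordinate for the empty history, whereas we store it separately.

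### 3.3 Learning with Constraints

By (1), the true shifts never increase total squared norm. Least squares can lose this property, and the second algorithm restores it.

Take $d$ and $m$ even. Split the rows of each projection into halves, rescaled to be random projections $\Phi_1,\Phi_2$ and $\Psi_1,\Psi_2$. The blocks $Y^{ij}=\Psi_i\hat H\Phi_j^\top$ and $Y^{ij}_\sigma=\Psi_i\hat H_\sigma\Phi_j^\top$ are read from (3). For a failure probability $\delta\in(0,1/2)$, put
$$k_\delta=k+\ln(1/\delta),\qquad\gamma_T=\sqrt{k_\delta/d},\qquad\gamma_H=\sqrt{k_\delta/m},\qquad\gamma=\gamma_T+\gamma_H.$$
Let $K_1$ be a sufficiently large absolute constant.

> **Algorithm 2.**
>
> 1. Let $U$ hold the left singular vectors of $Y^{11}$ for its $k$ largest singular values, omitting zero ones. Let $T$ hold an orthonormal basis of the row space of $U^\top Y^{12}$.
> 2. Put $X=Y^{22}T$, $X_+=[\Psi_2\hat p,[Y^{22}_\sigma T]]$ and $c=T^\top\Phi_2\hat p$. Compute $\hat L=[\hat l,[\hat L_\sigma]]=X^\dagger X_+$ and
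> $$\hat G=X^\top X,\qquad \hat D=\sum_\sigma(Y^{22}_\sigma T-X\hat L_\sigma)^\top(Y^{22}_\sigma T-X\hat L_\sigma).$$
> 3. Let $\mathcal R$ be the row space of $U^\top[\Psi_1\hat p,[Y^{12}_\sigma]]$. Define a symmetric matrix $\hat\Omega$, acting on vectors $z=(z_0,(z_\sigma)_\sigma)$, by
> $$z^\top\hat\Omega z=\gamma_T^2\|z\|^2+\operatorname{dist}\big((z_0,(Tz_\sigma)_\sigma),\mathcal R\big)^2.$$
> 4. Over symmetric $G$ and $L=[l,[L_\sigma]]$, minimize $\operatorname{tr}\big(G(L-\hat L)\hat\Omega^{-1}(L-\hat L)^\top\big)$ subject to
> $$(1-K_1\gamma_H)\hat G\preceq G\preceq(1+K_1\gamma_H)\hat G,\tag{4}$$
> $$cc^\top+\sum_\sigma L_\sigma^\top GL_\sigma+\tfrac12\hat D\preceq G,\tag{5}$$
> $$\sum_\sigma(L_\sigma-\hat L_\sigma)^\top G(L_\sigma-\hat L_\sigma)\preceq K_1^2\gamma_H^2\hat G.\tag{6}$$
> 5. Output $q(w)=c^\top L_wl$. If $\hat G$ is singular or the program is infeasible, output zero.

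In the variables $G$ and $GL$, Schur complements turn step 4 into a semidefinite program of size polynomial in $k$ and $|\Sigma|$. The weight $\hat\Omega^{-1}$ penalizes the changes to $\hat L$ whose effects would accumulate over time. The horizon is not an input.

## 4. Theoretical Analysis of the Learning Algorithms

### 4.1 Preliminaries

Let $K_0$ be a sufficiently large absolute constant. The upper bounds hold for every fixed estimate $\hat p$ with $\xi<\infty$, and their probabilities refer to the projections alone. The entries of $\hat H-H$ may therefore be biased or dependent.

### 4.2 Error of One Step Regression

The one-step error of Algorithm 1 on the true system is
$$\mathcal E_\sigma=\|H\Phi^\top\bar C_\sigma-H_\sigma\Phi^\top\|_F^2.$$
It counts all histories, including those absent from the data. Since $\bar C_\sigma=VV^\top\bar C_\sigma$, it also bounds the error of $C_\sigma$ in the coordinates given by $V$.

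**Theorem 1.** *Let $d,m\ge K_0k_\delta$. With probability at least $1-\delta$,*
$$\sum_\sigma\mathcal E_\sigma\lesssim\nu_k+\xi^2.$$
*Moreover, for each fixed $\sigma$ and $0\le r\le k$, with probability at least $1-\delta$,*
$$\mathcal E_\sigma\lesssim\nu_r(H_\sigma)+\frac rk\,\nu_{\lfloor k/2\rfloor}+\xi^2.$$

The proof, in Appendix A.2, never uses the shifts $S_\sigma$. It thus remains valid when the rows of all the matrices carry fixed weights $\sqrt{\rho(h)}$, which gives the $L^2(\rho)$ error studied by Hamilton et al. (2014).

The second bound corresponds to their Theorem 1, which also trades a spectral tail of the targets against a term that grows with $r$. Their term involves the full second moment of the inputs, while ours involves only its spectral tail. The first bound sums over all operators with no factor depending on $|\Sigma|$.

The tail is necessary even in sparse systems. Let a system emit one of $J$ words $x_jay_j$ uniformly, with distinct letters $x_j,y_j$. Then $\nu_k\le9/J$. Row $x_j$ of $H_a\Phi^\top$ contains the term $(\Phi e_{y_j})^\top/J$, and these terms are independent of rows $x_1,\dots,x_J$ of $H\Phi^\top$. Even the best $d\times d$ operator therefore has expected error at least $(J-d)/J^2$.

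### 4.3 Error Propagation

**Theorem 2.** *Let $d\ge K_0k_\delta$ and $m\ge K_0d$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for all $n\ge1$,*
$$\|q-p\|_{\le n}\le\xi+(1+O(\gamma_T))\,e^{O(\sqrt{nd/m}+nd/m)}\,(\sqrt{\nu_k}+\xi).$$
*If histories are not compressed ($\Psi=I$), the exponential factor can be omitted.*

The proof is in Appendix A.3. Compressing tests alone is thus harmless at every horizon. Once histories are also compressed, exponential growth does occur, as Appendix A.4 shows.

**Proposition 3.** *Let $k=1$ and let the projections be Gaussian. For all $d,m\ge1$ there is a system of rank two, with $\nu_1\le1$, on which the error of Algorithm 1 with $\hat p=p$ grows exponentially in $n$ with probability at least $0.4$.*

Our main result removes this growth, together with the restriction on the ratio $m/d$.

**Theorem 4.** *Let $d,m\ge K_0k_\delta$. With probability at least $1-\delta$, Algorithm 2 returns a $k$-state model such that, for all $n\ge1$,*
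$$\|q-p\|_{\le n}\le\xi+\Big(1+O(\sqrt\gamma)+O\Big(k_\delta\sqrt{\tfrac n{dm}}\Big)\Big)(\sqrt{\nu_k}+\xi).$$

The proof is in Appendix A.5. By (2) and Markov's inequality, $N$ trajectories give, with probability at least $1-2\delta$,
$$\|q-p\|_{\le n}^2\lesssim\Big(1+\frac{nk_\delta^2}{dm}\Big)\Big(\nu_k+\frac{\Lambda}{\delta N}\Big).$$

The horizon is weighed only against the product $dm$, which is the memory used by one compressed matrix. Square matrices of side $O(k_\delta\sqrt n)$ therefore lose only a constant factor. With $\xi=0$ and $d,m\to\infty$, the squared bound tends to $\nu_k$, the bound of Balle et al. (2019).

### 4.4 Limits of Compression

A *learner* is any measurable, possibly randomized, rule that maps the matrices (3) to a function $q$ on words.

**Theorem 5.** *Let $k\ge5$, $n\ge3$ and $d,m\ge1$, and let the projections be Gaussian. For every learner there is a hidden Markov model with $\nu_k>0$ such that, with $\hat p=p$ and with probability at least $1/3$,*
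$$\|q-p\|_{\le n}^2\gtrsim\frac{nk^2}{dm}\,\nu_k.$$
*If the learner returns $k$-state models, the factor $nk^2/(dm)$ can be replaced by $1+nk^2/(dm)$.*

The proof is in Appendix A.6. At constant confidence, Theorems 4 and 5 show that the best worst-case ratio of squared error to $\nu_k$ is $\Theta(1+nk^2/(dm))$ throughout their common range.

## 5. Discussion

Compression perturbs the learned operators slightly, and a long prediction reuses the same perturbation many times. Theorem 5 shows that this must cost a term linear in the horizon. Theorem 4 shows that it need not cost more.

### 5.1 Practical Concerns

As in Hamilton et al. (2014), the errors are squared errors on joint probabilities. They do not by themselves give useful total variation or planning guarantees at long horizons. We have not optimized the constants or tested Algorithm 2 empirically, and we do not cover hashed projections.

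Theorem 5 uses a large alphabet and concerns the coefficient of $\nu_k$. We make no optimality claim for the sampling term. The lower bound covers every truncation or regularization of (3), but not learners that also inspect $\Phi$ and $\Psi$.

### 5.2 Related Work

Kulesza et al. (2015) bound a weighted loss of low-rank spectral learning by discarded singular values. Balle et al. (2019) obtain the bound on total squared error that serves as our benchmark. Both use singular vectors of the uncompressed matrix. The finite-sample analysis of Hsu et al. (2012) assumes exact low rank and depends on the smallest nonzero singular value.

Minster et al. (2021) and Wang and Anderson (2022) apply the randomized SVD to linear system identification and prove perturbation bounds for the system matrices. Epperly and Webber (2026) give sharp bounds for a single sketched regression or matrix approximation. Kressner et al. (2023) recover tensor trains from two-sided sketches. A tensor train has a separate operator at each position, so one estimation error is not reused along the sequence.

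Several of our tools are borrowed. Stabilizing a least-squares estimate by convex optimization goes back to work such as Lacy and Bernstein (2003) and Siddiqi et al. (2007). Our energy estimates are dissipation inequalities in the sense of Willems (1972). Lemma 6(c) is the projection-cost preservation property of Cohen et al. (2015), and its block argument follows Cohen et al. (2016). Lemma 8 is the usual analysis of sketched regression (Sarlós, 2006). The comparison operator in Appendix A.2 comes from Halko et al. (2011), and Appendix A.6 uses the method of Assouad (1983).

### 5.3 Future Directions

It remains open whether an efficient learner with access to the projections can reduce the dependence on the horizon. We also do not know the worst-case growth rate of Algorithm 1 when $d=m$.

## Appendix A.

Each upper bound uses a bounded number of events of probability at least $1-\delta$. Dividing $\delta$ by a constant changes $k_\delta$ by at most a constant factor, so we leave this union bound implicit. Whenever we apply a lemma to one projection, we condition on the others.

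### A.1 Lemmas on Random Projections

The *distortion* $\Delta(\mathcal F)$ of $\Gamma$ on a linear space $\mathcal F$ of vectors or matrices is the supremum of $|\|\Gamma F\|_F^2-1|$ over unit $F\in\mathcal F$. By polarization,
$$|\langle\Gamma F,\Gamma F'\rangle-\langle F,F'\rangle|\le\Delta(\mathcal F)\|F\|_F\|F'\|_F\qquad(F,F'\in\mathcal F).\tag{7}$$
For a space of vectors $\mathcal V$, let $\mathcal F+\mathcal V$ consist of the matrices $F+F'$ with $F\in\mathcal F$ and every column of $F'$ in $\mathcal V$. All matrices to which a projection is applied have finite Frobenius norm.

**Lemma 6.** *Let $\Gamma$ be a random projection with $s$ rows. Let $r\ge1$, and suppose that $\alpha=\sqrt{(r+\ln(1/\delta))/s}$ is below a small absolute constant. Each statement holds with probability at least $1-\delta$.*

*(a) If $\dim\mathcal F,\dim\mathcal V\le2r$, then $\Delta(\mathcal F+\mathcal V)\lesssim\alpha$.*

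*(b) If $\Theta=\sum_jT_j^\top T_j$ is a finite sum, then $\sup_{\|x\|=1}\sum_j\|\Gamma T_jx\|^2\lesssim\|\Theta\|+\operatorname{tr}\Theta/s$.*

*(c) For a fixed $X$ and all orthogonal projectors $P$ of rank at most $r$, $\|(I-P)X\Gamma^\top\|_F^2=(1+O(\alpha))\|(I-P)X\|_F^2$.*

**Proof.** For a unit vector $x$, the coordinates of $\sqrt s\,\Gamma x$ are independent and sub-Gaussian with unit variance. Bernstein's inequality (Vershynin, 2018, Section 2.8) gives
$$\mathbb P(|\|\Gamma x\|^2-1|>u)\le2e^{-c_0s\min(u,u^2)}$$
for an absolute $c_0>0$. Thus $\|\Gamma x\|^2-1$ has $L^t$ norm $O(\sqrt{t/s})$ for $2\le t\le s$. Minkowski's inequality extends this to matrices of unit Frobenius norm.

If $\dim\mathcal F\le t$, then $\Delta(\mathcal F)$ is at most twice the maximum over a $1/4$-net of at most $9^t$ points. Taking this maximum costs a factor $9$ in $L^t$, so
$$\|\Delta(\mathcal F)\|_{L^t}\lesssim\sqrt{t/s}.\tag{8}$$
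A variable exceeds $e$ times its $L^t$ norm with probability at most $e^{-t}$. We use $t=2r+1+\ln(2/\delta)$ in (a) and (c), and $t=s$ in (b).

(a) Let $Q$ hold an orthonormal basis of $\mathcal V$. We may replace $\mathcal F$ by $(I-QQ^\top)\mathcal F$. Expanding the square gives
$$\Delta(\mathcal F+\mathcal V)\le\Delta(\mathcal F)+\Delta(\mathcal V)+\sup_{F\in\mathcal F,\ \|F\|_F=1}\|(\Gamma Q)^\top\Gamma F\|_F.$$
For a unit $x\perp\mathcal V$, (7) gives $\|(\Gamma Q)^\top\Gamma x\|\le\Delta(\mathcal V+\operatorname{span}x)$. Apply (8) and then Minkowski's inequality in $L^{t/2}$ over the columns of $F$. For each unit $F$, this shows that $\|(\Gamma Q)^\top\Gamma F\|_F$ has $L^t$ norm $O(\alpha)$. The supremum is at most twice the maximum over a $1/2$-net of at most $5^t$ points, which proves (a).

(b) Divide the eigenvectors of $\Theta$ into consecutive blocks of $s$, in decreasing order of eigenvalue. Let $\mu_i$ be the top eigenvalue in block $i$, and let $M_i$ be the supremum restricted to the span of that block. By (8), $\|M_i\|_{L^s}\lesssim\mu_i$. By the triangle and Cauchy–Schwarz inequalities, the full supremum is at most $\sum_iM_i$. Finally, $\sum_i\mu_i\le\|\Theta\|+\operatorname{tr}\Theta/s$.

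(c) Write $X=\sum_iX_i$, dividing the SVD into consecutive blocks of $r$ terms. Put $X'=\sum_{i\ge3}X_i$ and $\mathcal D(F)=\|F\Gamma^\top\|_F^2-\|F\|_F^2$. Since $P$ and $I-P$ have orthogonal ranges,
$$\mathcal D((I-P)X)=\mathcal D\big((I-P)(X_1+X_2)+X'\big)-\mathcal D(PX').$$
Note that $\|X'\|_F^2\le\nu_r(X)\le\|(I-P)X\|_F^2$. Part (a), applied to the transposes, bounds the first term by $O(\alpha)\|(I-P)X\|_F^2$.

For the second term, let $\Delta_{ij}$ be the distortion on the sum of the row spaces of $X_i$ and $X_j$, and put $\mu_i=\|X_i\|^2$. The column spaces of the blocks are orthogonal, so $\|PX_i\|_F^2\le\mu_i\ell_i$ for numbers $\ell_i\ge0$ with $\sum_i\ell_i\le r$. By (7) and Cauchy–Schwarz,
$$|\mathcal D(PX')|\le\sum_{i,j\ge3}\Delta_{ij}\sqrt{\mu_i\mu_j\ell_i\ell_j}\le r\Big(\sum_{i,j\ge3}\Delta_{ij}^2\mu_i\mu_j\Big)^{1/2}.$$
The right side does not depend on $P$. Its $L^t$ norm is $O(\alpha)\,r\sum_{i\ge3}\mu_i\le O(\alpha)\,\nu_r(X)$. ∎

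**Lemma 7.** *Let $d,m\ge K_0k_\delta/2$, let $V$ be as in Algorithm 1, and let $P$ be the orthogonal projector onto the range of $\hat H\Phi^\top V$. With probability at least $1-2\delta$,*
$$\nu_k(Y)=(1+O(\gamma))\hat\nu,\qquad\|(I-P)\hat H\|_F^2\le(1+O(\gamma))\hat\nu.$$

**Proof.** Put $Z=\hat H\Phi^\top$. Apply Lemma 6(c) to $(\hat H,\Phi)$ and to $(Z^\top,\Psi)$. Minimizing over projectors gives the first claim. For the second, use $(I-P)ZV=0$ to obtain
$$\|(I-P)\hat H\|_F^2\le(1+O(\gamma))\|Z(I-VV^\top)\|_F^2\le(1+O(\gamma))\nu_k(Y).\qquad∎$$

**Lemma 8.** *Let $P$ be the orthogonal projector onto a finite-dimensional space $\mathcal V$. Let $\Pi y$ minimize $\|\Psi(v-y)\|$ over $v\in\mathcal V$, and apply $\Pi$ to matrices column by column. If $\Psi$ has distortion $\Delta\le1/2$ on $\operatorname{span}F+\mathcal V$, then*
$$\|(\Pi-P)F\|_F\le2\Delta\|(I-P)F\|_F,$$
*and $\|\Psi(I-\Pi)F\|_F^2$ is within a factor $1\pm\Delta$ of $\|(I-P)F\|_F^2$.*

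**Proof.** Put $F'=(\Pi-P)F$. The normal equations and (7) give
$$(1-\Delta)\|F'\|_F^2\le\|\Psi F'\|_F^2=\langle\Psi F',\Psi(I-P)F\rangle\le\Delta\|F'\|_F\|(I-P)F\|_F.$$
The second claim compares the minima of two objectives that agree within a factor $1\pm\Delta$. ∎

### A.2 Proof of Theorem 1

Let $W$ hold $k$ leading right singular vectors of $\hat H$. Put
$$E=\hat H(I-WW^\top),\qquad\kappa=\|E\|^2+\hat\nu/\min(d,m),\qquad Z=\hat H\Phi^\top,\qquad Z_\sigma=\hat H_\sigma\Phi^\top.$$
Call a matrix *small* if its squared Frobenius norm is $O(\hat\nu)$ and its squared operator norm is $O(\kappa)$.

Define $A=((\Phi W)^\dagger)^\top[W^\top R_\sigma\Phi^\top]$. By Lemma 6(a), $\Phi W$ has singular values of order one. By (1) and Lemma 6(b), $\|A\|\lesssim1$. Direct substitution gives
$$F:=[Z_\sigma]-ZA=[ER_\sigma\Phi^\top]-E\Phi^\top A.$$
By (1) and Lemma 6(a,b), the matrices $E\Phi^\top$, $F$, $\Psi E\Phi^\top$ and $\Psi F$ are small. So is $Y-\bar Y$, because $Y-\Psi E\Phi^\top$ has rank at most $k$.

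Next we bound $\bar Y^\dagger$. Lemma 6(a) on the leading singular spaces gives $s_k(Y)\gtrsim s_k(Z)\gtrsim s_k(\hat H)\ge\|E\|$. Lemma 7 gives $\min(d,m)\,s_k(Y)^2\ge\nu_k(Y)\gtrsim\hat\nu$. Hence $\sqrt\kappa\,\|\bar Y^\dagger\|\lesssim1$, an inequality that is trivial when $\kappa=0$. It follows that
$$\bar C:=[\bar C_\sigma]=VV^\top A+\bar Y^\dagger\Psi F$$
has operator norm $O(1)$.

Since $\Psi$ has distortion at most $1/2$ on the range of $\hat HW$, every matrix $M$ satisfies, in either norm,
$$\|ZM\|\le2\|YM\|+2\|\Psi E\Phi^\top M\|+\|E\Phi^\top M\|.\tag{9}$$
The matrix $Y(\bar C-A)=(\bar Y-Y)A+Y\bar Y^\dagger\Psi F$ is small. By (9), so is
$$[M_\sigma]:=Z\bar C-[Z_\sigma]=Z(\bar C-A)-F.$$
Replacing $\hat H$ by $H$ in this residual changes it by $(H-\hat H)\Phi^\top\bar C-[(H-\hat H)R_\sigma\Phi^\top]$. By (1) and Lemma 6(a), the change has Frobenius norm $O(\xi)$. This proves the first bound.

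For the second, write $M_\sigma=(Z\bar Y^\dagger\Psi-I)Z_\sigma$, and note that $\|Z\bar Y^\dagger\|\lesssim1$ by (9). Let $Q$ project onto $r$ leading right singular vectors of $Z_\sigma$. Then $\|M_\sigma Q\|_F^2\lesssim r\kappa$. As $Q$ is independent of $\Psi$, Lemma 6(a) gives
$$\|M_\sigma(I-Q)\|_F^2\lesssim\nu_r(Z_\sigma)\lesssim\nu_r(\hat H_\sigma)\lesssim\nu_r(H_\sigma)+\xi^2.$$
Finally, $k\kappa\lesssim\nu_{\lfloor k/2\rfloor}(\hat H)\lesssim\nu_{\lfloor k/2\rfloor}+\xi^2$. ∎

### A.3 Proof of Theorem 2

Let $Z=\hat H\Phi^\top V$, and let $P,\Pi$ be the maps of Lemma 8 for its range $\mathcal V$. This range depends on $\Psi$, but it lies in $\mathcal V_0=\operatorname{range}(\hat H\Phi^\top)$, which does not. Apply Lemma 6(a) to $\{[S_\sigma v]:v\in\mathcal V_0\}+\mathcal V_0$ and to $\operatorname{span}\hat p+\mathcal V_0$. Lemma 8 then gives $\eta\lesssim\sqrt{d/m}$ such that, for all $v\in\mathcal V$,
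$$\sum_\sigma\|(\Pi-P)S_\sigma v\|^2\le\eta^2\sum_\sigma\|(I-P)S_\sigma v\|^2,\qquad\|(\Pi-P)\hat p\|\le\eta\|(I-P)\hat p\|.$$

Put $g_\tau=ZC_\tau c_\infty$, so that $g_\emptyset=\Pi\hat p$ and $g_{\sigma\tau}=\Pi S_\sigma g_\tau$. Let $f_\tau=\hat He_\tau-g_\tau$ and $u_\tau=(I-P)\hat He_\tau$. Then $f_\tau(\emptyset)=\hat p(\tau)-q(\tau)$, and
$$f_{\sigma\tau}=u_{\sigma\tau}+\big(PS_\sigma f_\tau-(\Pi-P)S_\sigma g_\tau\big),\qquad(I-P)S_\sigma g_\tau=u_{\sigma\tau}-(I-P)S_\sigma f_\tau.$$
The first of these decompositions is orthogonal.

Let $F_t^2,y_t^2,u_t^2,a_t^2,b_t^2$ be the sums over $|\tau|=t$ of, respectively,
$$\|f_\tau\|^2,\quad f_\tau(\emptyset)^2,\quad\|u_\tau\|^2,\quad\sum_\sigma\|PS_\sigma f_\tau\|^2,\quad\sum_\sigma\|(I-P)S_\sigma f_\tau\|^2.$$
By (1), $F_t^2=y_t^2+a_t^2+b_t^2$. For $\theta>0$ and $\lambda=1+\eta^2+\eta^2/\theta$, Cauchy–Schwarz gives
$$F_{t+1}^2\le u_{t+1}^2+(a_t+\eta b_t+\eta u_{t+1})^2\le\lambda\big(F_t^2-y_t^2+(1+\theta)u_{t+1}^2\big).$$
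Also $F_0^2\le\lambda u_0^2$. Induction on $F_t^2+\sum_{j<t}y_j^2$ yields
$$\|q-\hat p\|_{\le n}^2\le(1+\theta)\lambda^{n+1}\|(I-P)\hat H\|_F^2.$$
With $\theta=\eta\sqrt{n+1}$ the factor is at most $e^{2\theta+\theta^2}$, and Lemma 7 completes the proof. If $\Psi=I$, take $\eta=0$ and let $\theta\to0$. ∎

### A.4 Proof of Proposition 3

Use one letter $a$, with $p(a^t)=\varepsilon\rho^t$ for $t\ge1$ and $1-\rho^2=\varepsilon^{3/2}$. Put $e=e_\emptyset$, $v(a^t)=\sqrt{1-\rho^2}\,\rho^t$ and $\lambda=\varepsilon^{-1/2}$. Then
$$H=\lambda vv^\top+(1-\varepsilon)ee^\top,\qquad H_a=\rho\lambda vv^\top,$$
so $\nu_1\le1$. If $U,V$ are the leading singular vectors of $Y$, then
$$C_a=\rho\Big(1-(1-\varepsilon)\frac{(U^\top\Psi e)(V^\top\Phi e)}{s_1(Y)}\Big),\qquad c_1c_\infty=\frac{(U^\top\Psi p)(V^\top\Phi p)}{s_1(Y)}.$$

As $\varepsilon\to0$, the quantities $\lambda(1-\rho)$, $\|p-e\|$ and $\langle v,e\rangle$ tend to zero. Thus $(\Psi v,\Psi e,\Phi v,\Phi e)$ converges in law to independent centered Gaussian vectors $(g_1,g_2,g_3,g_4)$, and $Y/\lambda$ converges to $g_1g_3^\top$. Consequently $\lambda(C_a-1,\ c_1c_\infty)$ converges in law to $(-\chi,\chi)$, where
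$$\chi=\frac{\langle g_1,g_2\rangle\langle g_3,g_4\rangle}{\|g_1\|^2\|g_3\|^2}.$$
This variable is symmetric and almost surely nonzero. With probability tending to $1/2$, we therefore have $C_a>1$ and $c_1c_\infty<0$, and $q(a^t)$ diverges exponentially. ∎

### A.5 Proof of Theorem 4

We compare the output with two ideal models. The model $B$ projects tests orthogonally, and the model $A$ projects histories orthogonally. The aim is to show that every term that grows with $n$ carries both factors $\gamma_T$ and $\gamma_H$.

**Step 1: the test side.** Let $W$ hold an orthonormal basis of the row space of $U^\top\Psi_1\hat H$, and put $E=\hat H(I-WW^\top)$. Lemma 7, transposed, gives
$$\|E\|_F^2\le(1+O(\gamma))\hat\nu.\tag{10}$$
The range $\mathcal W$ of $W$ is independent of $\Phi_2$. By Lemma 6(a), $\Phi_2$ has distortion $O(\gamma_T)$ on $\operatorname{span}E^\top+\mathcal W$ and on $\{[R_\sigma^\top v]:v\in\mathcal W\}+\mathcal W$. In particular, $Q=(W^\top\Phi_2^\top\Phi_2W)^{-1/2}$ satisfies $\|Q-I\|\lesssim\gamma_T$. The matrices $T$ and $\Phi_2W$ have the same range, so after rotating the basis $W$ we have $T=\Phi_2WQ$.

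Define
$$W_+=[e_\emptyset,[R_\sigma W]],\quad B=W^\top W_+,\quad B_\perp=(I-WW^\top)W_+,\quad\Omega=B_\perp^\top B_\perp+\gamma_T^2I.$$
The columns of $W_+$ are orthonormal, so $B^\top B+B_\perp^\top B_\perp=I$. By (1),
$$\|B_\perp z\|^2=\min_x\Big\{(z_0-W(\emptyset)x)^2+\sum_\sigma\|Wz_\sigma-R_\sigma^\top Wx\|^2\Big\}.$$
The space $\mathcal R$ in the algorithm consists of the vectors $(W(\emptyset)x,(\Phi_2R_\sigma^\top Wx)_\sigma)$. The distortion bound therefore gives $\hat\Omega\asymp Q_+\Omega Q_+$, where $Q_+=\operatorname{diag}(1,Q,\dots,Q)$. Moreover,
$$\|\Omega^{1/2}(Q_+^{\pm2}-I)z\|\lesssim\gamma_T\|z\|\le\|\Omega^{1/2}z\|,$$
so $Q_+\hat\Omega Q_+\asymp Q_+^2\Omega Q_+^2\asymp\Omega$.

Now change coordinates. Replace $X,X_+,c$ by $XQ,X_+Q_+,Qc$. Replace $L$ by $Q^{-1}LQ_+$, and $\hat L$ likewise. Replace $G$ by $QGQ$, and $\hat G,\hat D$ likewise. Replace $\hat\Omega$ by $Q_+\hat\Omega Q_+$. The predictions, constraints and objective are unchanged.

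In these coordinates $\hat\Omega\asymp\Omega$, $X=\Psi_2Z$, $X_+=\Psi_2Z_+$ and $c^\top=Z(\emptyset)$, where
$$Z=\hat H\Phi_2^\top TQ=\hat HW+\zeta,\qquad\zeta=E\Phi_2^\top\Phi_2WQ^2,\qquad Z_+=[\hat p,[S_\sigma Z]].$$
The matrix $Z$ has full column rank, since $U^\top\Psi_1Z=U^\top Y^{12}TQ$ is invertible. As $EW=0$, (7) gives $\|\zeta\|_F\lesssim\gamma_T\sqrt{\hat\nu}$. From $\hat HW_+=\hat HWB+EB_\perp$ and (1) we obtain
$$Z_+=ZB+EB_\perp+\zeta_+,\qquad\zeta_+=[0,[S_\sigma\zeta]]-\zeta B,\qquad\|\zeta_+\|_F\le2\|\zeta\|_F.\tag{11}$$

**Step 2: a feasible point.** Put
$$P=ZZ^\dagger,\quad A=[a_0,[A_\sigma]]=Z^\dagger Z_+,\quad G_*=Z^\top Z,\quad D=\sum_\sigma Z^\top S_\sigma^\top(I-P)S_\sigma Z.$$
By (1), $cc^\top+\sum_\sigma A_\sigma^\top G_*A_\sigma+D=G_*$. By (11),
$$\|(I-P)Z_+\Omega^{-1/2}\|_F\le\|E\|_F+2\|\zeta\|_F/\gamma_T\lesssim\sqrt{\hat\nu}.$$

These objects are independent of $\Psi_2$. Apply Lemmas 6(a) and 8 with $\mathcal V=\operatorname{range}Z$, first with $\mathcal F=\{[S_\sigma v]:v\in\mathcal V\}$ and then with $\mathcal F=\operatorname{span}(Z_+\Omega^{-1/2})$. They give $D/2\preceq\hat D\preceq2D$. They also give the following bounds with $(\hat G,\hat L)$ in place of $(G,L)$:
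$$G=(1+O(\gamma_H))G_*,\qquad\sum_\sigma\|Z(L_\sigma-A_\sigma)x\|^2\lesssim\gamma_H^2\|Zx\|^2\quad\text{for all }x,\tag{12}$$
$$\|Z(L-A)\Omega^{-1/2}\|_F\lesssim\gamma_H\sqrt{\hat\nu}.\tag{13}$$

Hence, for a large enough $K_1$, the pair $(G_*,A)$ satisfies (4)–(6) and has objective $O(\gamma_H^2\hat\nu)$. Choose $K_0$ so that $K_1\gamma_H\le1/2$. The feasible set is then nonempty and compact. By (4), (6), optimality and the triangle inequality, a minimizer $(G,L)$ also satisfies (12) and (13).

Let $\tilde Z$ have rows $\tilde Z(h)=c^\top L_h$. Iterating (5) gives
$$\|\tilde Zx\|^2\le x^\top Gx\lesssim\|Zx\|^2.\tag{14}$$

**Step 3: propagation through $B$.** Define vectors recursively as follows. Let $\iota_\emptyset=(1,0,\dots,0)^\top$ and $x_\tau=B\iota_\tau$. Let $\iota_{\sigma\tau}$ hold $x_\tau$ in block $\sigma$ and zeros elsewhere. Since $BB^\top\preceq I$, induction on the maximal length gives $\sum_\tau x_\tau x_\tau^\top\preceq I$.

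For a matrix $M$ with rows indexed by histories, put $(\mathcal KM)(w)=\sum_{h\tau=w}M(h)\iota_\tau$. Suppose scalars $y_h$ and row vectors $z_h$ satisfy $[y_h,[z_{h\sigma}]]=z_hB+M(h)$ for all $h$. Multiplying by $\iota_\tau$ and telescoping along $w=h\tau$ gives
$$y_w=z_\emptyset x_w+(\mathcal KM)(w).\tag{15}$$

We claim that
$$\|\mathcal K(M_1B_\perp+M_2)\|_{\le n}\le\|M_1\|_F+\sqrt{n+1}\,\|M_2\|_F.\tag{16}$$
To see this, run the recursion from $z_\emptyset=0$, and put $F_t^2=\sum_{|h|<t}y_h^2+\sum_{|h|=t}\|z_h\|^2$. Let $a_t,b_t$ be the Frobenius norms of the rows of $M_1,M_2$ with $|h|=t$. Because $B^\top B+B_\perp^\top B_\perp=I$,
$$\|z_hB+M_1(h)B_\perp\|^2\le\|z_h\|^2+\|M_1(h)\|^2.$$
Thus $F_{t+1}\le(F_t^2+a_t^2)^{1/2}+b_t$. Induction gives $F_{n+1}\le(\sum_{t\le n}a_t^2)^{1/2}+\sum_{t\le n}b_t$, which proves (16).

**Step 4: decomposition of the error.** Apply (15) to $(y_h,z_h)=(\hat p(h),(\hat HW)(h))$ with $M=EB_\perp$. Apply it also to $(q(h),\tilde Z(h))$ with $M=\tilde Z(L-B)$. By (11), $A-B=Z^\dagger(EB_\perp+\zeta_+)$. Subtracting gives
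$$q-\hat p=-\mathcal K(EB_\perp)+\mathcal K(\tilde ZZ^\dagger EB_\perp)+\mathcal K(\tilde Z(L-A))+f,\tag{17}$$
where $f(w)=\zeta(\emptyset)x_w+\mathcal K(\tilde ZZ^\dagger\zeta_+)(w)$. We bound each term in the norm $\|\cdot\|_{\le n}$.

The first term is at most $\|E\|_F$, by (16).

The second is $O(\|PE\|_F)$, by (14) and (16). Since $(I-P)\hat H=(I-P)(E-\zeta W^\top)$ and $EW=0$,
$$\hat\nu\le\|(I-P)\hat H\|_F^2\le\|E\|_F^2-\|PE\|_F^2+\|\zeta\|_F^2.$$
With (10), this gives $\|PE\|_F\lesssim\sqrt{\gamma\hat\nu}$.

For the third, put $M=\tilde Z(L-A)$ and write $M=(M\Omega^{-1}B_\perp^\top)B_\perp+\gamma_T^2M\Omega^{-1}$. We have $\|B_\perp\Omega^{-1/2}\|\le1$ and $\|\Omega^{-1/2}\|\le1/\gamma_T$. By (13), (14) and (16),
$$\|\mathcal KM\|_{\le n}\le(1+\gamma_T\sqrt{n+1})\|M\Omega^{-1/2}\|_F\lesssim(1+\gamma_T\sqrt n)\,\gamma_H\sqrt{\hat\nu}.$$

**Step 5: the last term.** Put $u_\tau=\zeta x_\tau$, so that $\sum_\tau\|u_\tau\|^2\le\|\zeta\|_F^2$. Define
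$$v_\tau=Z^\dagger u_\tau+\sum_{h\tau'=\tau}L_hZ^\dagger\zeta_+\iota_{\tau'}.$$
We have $\zeta_+\iota_\emptyset=-u_\emptyset$ and $\zeta_+\iota_{\sigma\tau}=S_\sigma u_\tau-u_{\sigma\tau}$. Therefore
$$v_\emptyset=0,\qquad v_{\sigma\tau}=L_\sigma v_\tau+j_\sigma(u_\tau),\qquad f(\tau)=c^\top v_\tau+((I-P)u_\tau)(\emptyset),$$
where
$$j_\sigma(u)=Z^\dagger S_\sigma(I-P)u-(L_\sigma-A_\sigma)Z^\dagger u.$$

Write $\|v\|_G^2=v^\top Gv$ and $u^\perp=(I-P)u$. By (1) and (12), $\sum_\sigma\|j_\sigma(u)\|_G^2\lesssim\|u\|^2$ and
$$\sum_\sigma(L_\sigma v)^\top Gj_\sigma(u)=\sum_\sigma\langle PS_\sigma Zv,S_\sigma u^\perp\rangle+O(\gamma_H)\|v\|_G\|u\|.$$
Since $Zv\perp u^\perp$, polarizing (1) shows that the sum on the right equals
$$-(c^\top v)\,u^\perp(\emptyset)-\sum_\sigma\langle(I-P)S_\sigma Zv,S_\sigma u^\perp\rangle.$$
Its absolute value is at most $(|c^\top v|+\sqrt{v^\top Dv})\|u\|$.

On the other hand, (5) and $\hat D\succeq D/2$ give
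$$\sum_\sigma\|L_\sigma v\|_G^2\le\|v\|_G^2-(c^\top v)^2-\tfrac14v^\top Dv.$$
Expand $\sum_\sigma\|v_{\sigma\tau}\|_G^2$ and bound the three cross terms by the arithmetic-geometric mean inequality. This gives
$$\sum_\sigma\|v_{\sigma\tau}\|_G^2+\tfrac12(c^\top v_\tau)^2\le\Big(1+\frac1{n+1}\Big)\|v_\tau\|_G^2+O(1+n\gamma_H^2)\|u_\tau\|^2.$$
Sum over each length from $0$ to $n$ and iterate. The accumulated growth factor is at most $e$, so
$$\|f\|_{\le n}\lesssim(1+\gamma_H\sqrt n)\|\zeta\|_F\lesssim(1+\gamma_H\sqrt n)\,\gamma_T\sqrt{\hat\nu}.$$

Adding the four terms of (17) yields
$$\|q-\hat p\|_{\le n}\le\big(1+O(\sqrt\gamma)+O(\gamma_T\gamma_H\sqrt n)\big)\sqrt{\hat\nu}.$$
None of the events used depends on $n$. The inequalities $\|\hat p-p\|\le\xi$ and $\sqrt{\hat\nu}\le\sqrt{\nu_k}+\xi$ finish the proof. ∎

### A.6 Proof of Theorem 5

**Construction.** Let $J$ be a large integer, and set
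$$r=\Big\lfloor\frac{k-2}3\Big\rfloor\ge\frac k7,\quad\rho=1-\frac1n,\quad\beta=\frac1{2n},\quad\lambda=\frac1{6r},\quad\varepsilon=\frac1{40\lambda\beta n\sqrt{Jdm}}.$$
Let $\mathcal I$ consist of the $3r$ states $i$, $(j,+)$ and $(j,-)$, for $1\le i,j\le r$. For $\theta\in\{\pm\}^{r\times r}$, let $N_\theta$ have ones at the positions $(i,(j,\theta_{ij}))$ and zeros elsewhere. Put $A=\rho I+\varepsilon N_\theta$. Since $N_\theta^2=0$, we have $A^t=\rho^tI+\varepsilon t\rho^{t-1}N_\theta$.

There is one action. The letters are $a$, then $u_s,v_s$ for $s\in\mathcal I$, and $x_l,y_l$ for $1\le l\le J$. With probability $1/2$, the system emits a uniformly chosen word $x_lay_l$ and stops. Otherwise it chooses $s\in\mathcal I$ uniformly, emits $u_s$ and enters $s$. From $s$, it emits $a$ and moves to $s'$ with probability $A_{ss'}$, emits $v_s$ and stops with probability $\beta$, and otherwise stops. These probabilities are valid once $J$ is so large that $r\varepsilon\le\beta$.

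Write $p=p_\theta+p'$, where $p'$ equals $1/(2J)$ on the words $x_l$, $x_la$ and $x_lay_l$ and vanishes elsewhere. Adding a start state and an end state gives a representation $p_\theta(w)=e_{\rm start}^\top M_w\mathbf 1$ of dimension $3r+2\le k$. Here $M_{u_s}=\lambda e_{\rm start}e_s^\top$, $M_{v_s}=\beta e_se_{\rm end}^\top$, $M_a$ is $A$ padded with zeros, and the other operators vanish.

The Hankel matrix of $p'$ has squared Frobenius norm $9/(4J)$, so $\nu_k\le9/(4J)$. The rows $x_l$ and columns $ay_l$ of $H$ form the matrix $I_J/(2J)$. For $J\ge2k$ this shows that $\nu_k>0$. It also shows that every $k$-state model has
$$\|q-p\|_{\le n}^2\ge\frac{J-k}{4J^2}\ge\frac{\nu_k}{18}.$$
It therefore suffices to prove the first claim of the theorem.

**Neighboring systems are hard to distinguish.** Rescale the projections to have standard normal columns $\psi(h)$ and $\phi(\tau)$. Put
$$P=\sum_h\psi(h)\,e_{\rm start}^\top M_h,\qquad K=\sum_\tau\phi(\tau)(M_\tau\mathbf 1)^\top.$$
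The contributions of $p_\theta$ to (3) are $PK^\top$, $PM_\sigma K^\top$, $P\mathbf 1$ and $Ke_{\rm start}$. The vector $\psi(\emptyset)$ is the start column of $P$, and $\phi(\emptyset)$ is the end column of $K$.

Let $\Gamma$ be the $J\times d$ matrix with rows $\phi(y_l)^\top$. Let $\Xi$ collect $P$, $K$, $\phi(a)$, and all remaining columns of the projections indexed by subwords of some $x_lay_l$ that contain $x_l$ or $y_l$. Then $\Gamma$ is independent of $\Xi$. With $\Psi'=[\psi(x_l)]$ and $\Psi''=[\psi(x_la)]$,
$$Y_a=F_1(\Xi)+\varepsilon PN_\theta K^\top+\frac{\Psi'\Gamma}{2J},\qquad Y=F_2(\Xi)+\frac{\Psi''\Gamma}{2J},$$
where $N_\theta$ is padded with zeros. The functions $F_1,F_2$ do not depend on $\theta$. All other statistics in (3) are also functions of $\Xi$ that do not depend on $\theta$.

The rows of $P$ and of $[K,\phi(a)]$ are independent Gaussian vectors, with covariances that are polynomial in $\varepsilon$. These covariances are nonsingular at $\varepsilon=0$. For $P$, the coefficient functions have disjoint supports. For $[K,\phi(a)]$, their linear independence follows by evaluating at $u_s$, then at the $v_s$, then at $\emptyset$ and $a$.

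The rest of $\Xi$ is independent of these matrices, and its law does not involve $\theta$ or $\varepsilon$. As $J\to\infty$, replacing the law of $\Xi$ by its law at $\varepsilon=0$ thus costs $o(1)$ in total variation. We make this replacement.

Flipping $\theta_{ij}$ now shifts $Y_a$ by $\pm D$, where $D=\varepsilon P_i(K_{(j,+)}-K_{(j,-)})^\top$ and subscripts select columns. Since $\sum_t\rho^{2t}\le n$,
$$\mathbb E\|D\|_F^2\le2\varepsilon^2\lambda^2\beta^2n^2dm.$$
Let $\Psi_*$ stack $\Psi'$ on $\Psi''$. The flip has the same effect on the statistics as shifting $\Gamma$ by $\pm\Gamma_0$, where $\Gamma_0=2J\,\Psi_*^\dagger\binom D0$.

The $2m\times J$ Gaussian matrix $\Psi_*$ is independent of $D$, and the inverse Wishart mean is $\mathbb E(\Psi_*\Psi_*^\top)^{-1}=I/(J-2m-1)$. For $J\ge4m+2$, it follows that
$$\mathbb E\|\Gamma_0\|_F^2\le8J\,\mathbb E\|D\|_F^2\le\frac1{100}.$$
By Pinsker's inequality, shifting a standard Gaussian by $\Gamma_0$ changes its law by at most $\|\Gamma_0\|_F/2$ in total variation. The true laws of (3) under neighboring values of $\theta$ are therefore within $1/20+o(1)$ of each other. Fix $J$ so that this is at most $1/10$.

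**From testing to prediction.** For $1\le t\le n-2$, the probability of $u_ia^tv_{(j,\pm)}$ is $\lambda\beta\varepsilon t\rho^{t-1}$ if the sign equals $\theta_{ij}$, and zero otherwise. On these words, the two possible probability vectors have squared distance
$$b=2\lambda^2\beta^2\varepsilon^2\sum_{t=1}^{n-2}t^2\rho^{2t-2}\gtrsim\frac n{Jdm}.$$
Let $\hat\theta_{ij}$ be the sign whose vector is closer to $q$. Different pairs $(i,j)$ use disjoint sets of words, so each wrong sign adds at least $b/4$ to $\|q-p\|_{\le n}^2$.

For uniform $\theta$, each sign is wrong with probability at least $(1-1/10)/2=0.45$. Some $\theta$ thus has at least $0.45r^2$ wrong signs in expectation. There are only $r^2$ signs, so at least $0.1r^2$ are wrong with probability at least $0.35/0.9>1/3$. On that event,
$$\|q-p\|_{\le n}^2\gtrsim\frac{r^2n}{Jdm}\gtrsim\frac{nk^2}{dm}\,\nu_k.\qquad∎$$
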